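# Scoring Serial Episodes by Minimal Windows Takes Quartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An episode can be ranked by comparing the lengths of its minimal windows with what the independence model predicts. Tatti (2014) computes the required mean and variance with two successive products of finite state machines. For a serial episode with $N$ nodes, the mean takes $O(N^2)$ operations and the variance $O(N^4)$.

We show that neither exponent can be lowered unless the Strong Exponential Time Hypothesis fails. More generally, the optimal exponent for the $r$th cumulant is $2r$. These bounds hold for four symbols and $O(\log N)$ bits of precision, with the weight parameter given in the input. If the parameter is fixed, the quadratic bound is unchanged, and the quartic bound holds for exact computation over larger alphabets.

The hard instances use very uneven symbol probabilities, and this is necessary. For comparable probabilities we compute the variance to inverse-polynomial additive error in $O(N^3\log N)$ time.

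## 1 Introduction

A statistical quality measure for patterns is useful only if its behaviour under the null model can be computed. For itemsets and the independence model this is immediate. For episodes (Mannila et al. 1997) it is much harder, because occurrences have variable length and may overlap.

Tatti (2014) proposed to give a minimal window of length $\ell$ the weight $\rho^\ell$, and to rank an episode by the $Z$-score of its average weight. His method starts from a machine that recognises the episode. It squares this machine to obtain the mean, and squares it again to obtain the variance. He attributes the size of the first machine to the NP-hardness of testing coverage, but gives no lower bound for the two squarings.

Serial episodes isolate this question. Coverage can be tested in linear time and the first machine is a path with $N+1$ states, yet the bound for the variance is $O(N^4)$.

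**Example 1.** Consider the episode $a\to b\to a$ and the sequence $s=aababa$. Greedy scans started at indices $1,2,3,4$ finish at $4,4,6,6$. The window $s[1,4]$ is not minimal, since the second scan catches up with the first. The window $s[2,4]$ is minimal, since the third scan does not catch up with the second. Thus one minimal window involves two scans, and two overlapping windows, such as $s[2,4]$ and $s[4,6]$, involve four.

These scans all follow the same path, never overtake each other, and read independent symbols. One may therefore hope to avoid tracking all four. We show that, under the Strong Exponential Time Hypothesis (SETH), no method can improve the exponent. The argument also covers higher cumulants. Tatti identifies skewness as an obstacle to reading his score as a $P$-value, and we find that the third cumulant, which measures it, costs $N^{6-o(1)}$.

The idea is to let a rare symbol act as a clock that moves all scans through the episode in lockstep. Occasionally the clock ticks early, and a scan may fall one step behind, depending on the part of the episode it is reading. The variance records whether four scans can be delayed by the same tick. An alternating sum over a constant number of episodes isolates this effect, and thereby solves a satisfiability problem.

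Section 2 gives the notation and Section 3 states the results. Sections 4–5 describe the reduction. Related work is in Section 6 and a discussion in Section 7. The proofs are collected in the Appendix.

## 2 Preliminaries and Notation

We write $[k]=\{1,\dots,k\}$ and $s[i,j]=s_i\cdots s_j$. We identify a *serial episode* with the word $w=w_1\cdots w_N$ of its labels, where $N\ge2$. A sequence *covers* $w$ if it contains $w$ as a subsequence, with gaps allowed. It is a *minimal window* if no proper sub-window covers $w$ as well.

Let $s$ be an infinite sequence of independent symbols with distribution $\pi$. *Walker* $i$ reads $s_i,s_{i+1},\dots$, starting in state $0$. In state $x$ it *awaits* $w_{x+1}$: it moves to state $x+1$ on this symbol and *skips* any other. Let $e_i$ be the index at which it reaches state $N$, and put
$$\ell_i=e_i-i+1,\qquad T=\mathrm E[\ell_i]=\sum_{j=1}^N 1/\pi(w_j).$$
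Two walkers that *meet*, that is, occupy the same state at the same time, stay together. Hence $e_i\le e_{i+1}$, and a minimal window starts at $i$ exactly when $e_i<e_{i+1}$. Given $0<\rho<1$, define
$$X_i=\mathbf 1[e_i<e_{i+1}],\quad Z_i=X_i\rho^{\ell_i},\quad p=\mathrm E[X_1],\quad q=\mathrm E[Z_1],\quad \mu=q/p,\quad W_i=Z_i-\mu X_i .$$

The joint cumulant of bounded random variables is
$$\operatorname{cum}(Y_1,\dots,Y_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}\mathrm E\Big[\prod_{i\in S}Y_i\Big],\tag{1}$$
where $\mathcal P$ ranges over the partitions of $[r]$. It vanishes if the variables split into two independent groups. For fixed $r\ge2$ and $Y\in\{W,X\}$, let
$$\kappa_r(Y)=\sum_{\min(k_1,\dots,k_r)=1}\operatorname{cum}(Y_{k_1},\dots,Y_{k_r}).\tag{2}$$

**Lemma 1.** *A term of (2) with $\max_i k_i=R+1$ is $O(2^{-R/(3rT)})$. Moreover, $p\ge1/T$.*

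Thus $\kappa_r(Y)=O(T^{r-1})$, and the $r$th cumulant of $Y_1+\dots+Y_L$ is $L\kappa_r(Y)+o(L)$. Let $\bar z$ be the average weight of the minimal windows in a test sequence of length $L$. In this notation, the variance and the score of Tatti (2014, Sections 3 and 5.2) are
$$\sigma^2=\kappa_2(W)/p^2,\qquad \mathit{sc}(w)=\sqrt L\,(\bar z-\mu)/\sigma .$$
If $\sigma=0$, we take the score to be infinite.

An instance $(w,\pi,\rho)$ is *$C$-bounded* if $\rho$ and all $\pi(x)$ are positive rationals with denominators at most $N^C$. Symbols absent from $w$ are merged into one. Operations on $O(\log N)$-bit numbers take unit time, and answers may be given in floating point.

SETH (Impagliazzo and Paturi 2001) states that for each $\eta>0$ there is a $k$ such that $k$-SAT with $v$ variables cannot be solved in $O(2^{(1-\eta)v})$ time.

## 3 The Cost of the Score

We begin with the upper bounds. For the mean and the variance, the unrestricted bounds below are those of Tatti's method.

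**Proposition 1.** *Fix $C$ and $r\ge2$. On $C$-bounded instances, $p$, $q$ and $\mu$ can be computed to relative error $N^{-C}$ in $O(N^2)$ time. Furthermore, let*
$$\lambda=\max_{i,j}\pi(w_i)/\pi(w_j),\qquad H=\min\big(N,\lambda\sqrt{N\log N}\big).$$
*To additive error $N^{-C}$, one can compute $\mu$ in $O(NH)$ time, $\sigma^2$ in $O((NH)^2)$ time, and $\kappa_r(W)$ and $\kappa_r(X)$ in $O((NH)^r)$ time.*

Our main result is that the worst-case exponents $2$, $4$ and $2r$ are optimal.

**Proposition 2.** *Assume SETH, and let $\eta>0$ and $r\ge2$. For each task below there is a $C$ such that the task is impossible on $C$-bounded instances with four symbols.*

- *(a) Computing $\mu$ to relative error $N^{-C}$ in $O(N^{2-\eta})$ time, where $\rho$ is any fixed rational in $(0,1)$.*
- *(b) Computing $\sigma^2$ to additive error $N^{-C}$ in $O(N^{4-\eta})$ time. The same holds for the score with relative error $N^{-C}$, even if the test sequence is $w$ itself.*
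- *(c) Computing $\kappa_r(W)$ to additive error $N^{-C}$ in $O(N^{2r-\eta})$ time. The same holds for $\kappa_r(X)$.*

In (b) and (c), $\rho$ is part of the input. We choose it so that a typical minimal window has weight bounded away from $0$ and $1$. Tatti's experiments use $\rho=1/2$, and the next result covers such choices.

**Proposition 3.** *Assume SETH, and fix $\eta>0$ and a rational $\rho\in(0,1)$. There is a $C$ such that $\sigma^2$ cannot be computed exactly, or to additive error $N^{-CN}$, in $O(N^{4-\eta})$ time on $C$-bounded instances.*

## 4 Encoding Sets as Episodes

In this section we fix $r\ge1$, construct the hard episodes, and describe how walkers move through them.

### 4.1 Colourful intersections

Let $U$ be a set whose elements have colours in $[g]$. A subset is *colourful* if it contains every colour. In the *colourful intersection problem* we are given $2r$ lists, each consisting of $n$ subsets of $U$. A *solution* is a choice of one set from each list such that the intersection of the chosen sets is colourful.

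**Lemma 2.** *Assume SETH. For each $\zeta\in(0,1/2]$ there is a $g$ such that the existence of a solution cannot be decided in $O(n^{2r-\zeta})$ time, even if $|U|\le n^\zeta$.*

Fix such an instance. Put $D=g|U|$ and identify $U$ with $\{g,2g,\dots,D\}$. We take $n$ to be large, so in particular $D\le n$.

### 4.2 Constructing the episodes

The alphabet is $\{a,b,c,d\}$. A set $A\subseteq U$ is encoded by a word $B(A)$ with $D$ *slots*. Slot $j$ is $dc$ if $j\in A$, and $c$ otherwise. For $S\subseteq[g]$, let $A|_S$ consist of the elements of $A$ whose colours lie in $S$.

Put $m=4rn$. For each tuple $\tau=(\tau_1,\dots,\tau_{2r})$ of subsets of $[g]$, define
$$w^\tau=a\;bB_1\;bB_2\cdots bB_m\;b\,a .$$
The *blocks* $B_j$ with $m-2hn<j\le m-(2h-1)n$ belong to list $h$. They are the words $B(A|_{\tau_h})$, where $A$ runs through that list. All other blocks are empty words. Thus the lists appear in reverse order, separated by $n$ empty blocks. The length of $w^\tau$ is at least $n$ and is $O(n^{1+\zeta})$. We also use the *skeleton* $w^0=ab^{m+1}a$. A superscript $\tau$ or $0$ indicates the episode to which a quantity refers.

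Let $\delta=n^{-\alpha}$ and $\varepsilon=\delta^{g+1}$, where $\alpha\ge2$ is a large integer constant to be chosen last. All episodes share the distribution given by
$$\pi(a):\pi(b):\pi(c):\pi(d)=\frac{12\delta\varepsilon}{n}:\delta\varepsilon:\delta(1-\varepsilon):(1-\delta).$$
Define
$$u=1/\pi(b),\qquad K=\lceil n^2u\rceil,\qquad \ell^*=(m+2n/3)u .$$
Note that $K\pi(a)=\Theta(n)$.

We write $O^*(x)$ for a quantity bounded in absolute value by $n^{c_0}x$ for large $n$, where $c_0$ depends on $r$ and $g$ but **not on $\alpha$**. Any quantity of size $K^{O(1)}2^{-\Omega(n)}$ is $O^*(\varepsilon^2)$.

### 4.3 Reading one block

Write $s=y_0\,b\,y_1\,b\,y_2\cdots$, where the *segments* $y_t$ contain no $b$. The segments are independent and identically distributed. After erasing its symbols $a$, a segment consists of *pieces* $d^ic$, followed by a possibly empty run of $d$. A piece with $i=0$ is a *hole*.

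A segment is *short* if fewer than $D$ of its pieces are non-holes. Any other segment covers $(dc)^D$, and hence every block.

**Lemma 3.** *A segment is short with probability $O^*(\varepsilon)$. It is short and has more than $g$ holes with probability $O^*(\varepsilon^2)$.*

Let $\chi(y,A)$ be $1$ if $y$ does not cover $B(A)$, and $0$ otherwise. Define
$$\chi^*(y,A)=\sum_{S\subseteq[g]}(-1)^{|S|}\chi(y,A|_S).$$

**Lemma 4.** *Let $A_1,\dots,A_{2r}\subseteq U$. If a segment $y$ has at most $g$ holes, then $\prod_h\chi^*(y,A_h)\ge0$, and the product is zero unless $\bigcap_hA_h$ is colourful.*

*If the intersection is colourful, then with probability at least $\varepsilon\delta^g/2$ a segment is short, has $g$ holes, and makes the product equal to $1$.*

We call a segment of the latter kind a *witness*.

**Example 2.** Let $g=2$ and $U=\{2,4\}$, where the two elements have different colours. The segment $y=dc\;c\;dc\;dc\;c$ does not cover $B(U)=c\;dc\;c\;dc$. It does cover $B(\{2\})$, $B(\{4\})$ and $B(\emptyset)$. Hence $\chi^*(y,A)$ is $1$ for $A=U$ and $0$ otherwise.

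### 4.4 Reading the whole episode

We call $s$ *regular* if the following hold.

- **(R1)** At most one of $y_1,\dots,y_{4n^2}$ is short, and such a segment has at most $g$ holes.
- **(R2)** The window $s[K+1,2K]$ contains an $a$. There are at least $m$ symbols $b$ in $s[1,K]$, and at most $3n^2$ in $s[1,2K]$.
- **(R3)** Every window of length at most $\ell^*$ that starts in $[K]$ contains fewer than $m+n$ symbols $b$.

Let $y_{t_i}$ be the segment containing the first $a$ at or after index $i$. Let $\operatorname{next}(t)$ be the index of the first $a$ after the $t$th $b$. Neither depends on $\tau$.

**Lemma 5.** *Conditioned on $s_k=a$ at any given set of at most $r$ indices in $[K]$, the sequence is regular with probability $1-O^*(\varepsilon^2)$. If it is regular and $i\le K+1$, then*
$$e_i^0=\operatorname{next}(t_i+m+1),\qquad e_i^\tau=\operatorname{next}(t_i+m+1+\chi_i).$$
*Here $\chi_i=1$ if there is a short segment $y_t$, with $t-t_i\in[m]$, that does not cover the block $B_{t-t_i}$ of $w^\tau$. Otherwise $\chi_i=0$.*

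On a regular sequence, therefore, the end of each walker depends on at most one component of $\tau$.

## 5 Extracting the Answer from Moments

### 5.1 Cancelling the contributions of few walkers

For a function $F$ of $\tau$, define
$$\Delta F=\sum_\tau(-1)^{|\tau_1|+\dots+|\tau_{2r}|}F(\tau).$$
This sum has a constant number of terms. It vanishes if $F$ does not depend on some component $\tau_h$.

We call $F$ *$j$-local* if $F=\sum_I F_I+O^*(\varepsilon^2)$. Here $I$ ranges over the subsets of $[2r]$ of size at most $j$, and $F_I=O^*(\varepsilon)$ depends only on $(\tau_h)_{h\in I}$. Three rules follow directly:

1. If $F$ is $j$-local and $j<2r$, then $\Delta F=O^*(\varepsilon^2)$.
2. A product of two local functions is $O^*(\varepsilon^2)$.
3. A linear combination of uniformly $j$-local functions is $j$-local, provided that the coefficients do not depend on $\tau$ and their absolute values sum to $O^*(1)$.

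**Lemma 6.** *Let $S\subseteq[K]$ have $j\le r$ elements, and let $f$ be a function of $(e_k,e_{k+1})_{k\in S}$ with $|f|\le1$. Then $\mathrm E[f^\tau-f^0\mid s_k=a\text{ for all }k\in S]$ is $2j$-local, uniformly in $S$ and $f$.*

### 5.2 Detecting a solution

With $2r$ walkers the cancellation is no longer complete. What remains is nonnegative, up to a small error, and reveals whether a solution exists.

**Proposition 4.** *Let $\phi:\mathbb N\to[-1,1]$ be independent of $\tau$. Suppose that $\phi(\ell)\ge\gamma$ for $\ell\ge\ell^*$, where $\gamma>0$ is a constant. Put $V_k=X_k\phi(\ell_k)$ and*
$$\Psi(\tau)=\mathrm E\Big[\sum_{1=k_1<\dots<k_r\le K}V^\tau_{k_1}\cdots V^\tau_{k_r}\;\Big|\;s_1=a\Big].$$
*If there is no solution, then $\Delta\Psi=O^*(\varepsilon^2)$. If there is a solution, then*
$$\Delta\Psi\ge\Omega(n^{\alpha-4r}\varepsilon^2)-O^*(\varepsilon^2).$$

We use two weight functions. For the number of windows we take $\phi=1$. For the score we take
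$$\rho=1-\frac1{nu},\qquad \phi(\ell)=\mu^0-\rho^\ell .\tag{3}$$

**Lemma 7.** *With the choice (3), $\phi$ satisfies the hypothesis of Proposition 4, $\mu^0\le2/5$, and $\mu^\tau-\mu^0$ is $2$-local.*

It remains to connect $\Psi$ to the cumulants.

**Proposition 5.** *Let $r\ge2$. With the choice (3),*
$$(-1)^r\Delta\kappa_r(W)/\pi(a)=r!\,\Delta\Psi+O^*(\varepsilon^2).$$
*With $\phi=1$, the same formula holds with $\Delta\kappa_r(X)/\pi(a)$ on the left.*

For large $\alpha$ the two cases of Proposition 4 are separated, and this yields Proposition 2. For Proposition 3 we pad the episode with new symbols. After padding, overlaps involving the weights $Z_k$ are either explicit or negligible, so $\kappa_2(X)$ can be recovered from the variance.

## 6 Related Work

Tatti (2009) tested episodes by the average length of their minimal windows and estimated the covariance terms by simulation. Tatti (2014) replaced the simulation with the product machines studied here. Proposition 1 uses his construction, extended to $r$ windows and restricted to a band of states. Other significance tests for episodes are based on frequency (Gwadera et al. 2005; Achar and Sastry 2015; Tatti 2015). Flajolet et al. (2006) determine the mean and variance of the number of all subsequence occurrences, where minimality plays no role.

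Earlier hardness results for episodes concern a given sequence. Tatti and Cule (2011) show that testing coverage is NP-hard for general episodes. Bille et al. (2022) prove a quadratic SETH bound for finding the shortest window that covers a serial episode. In our problems the sequence is random, so the whole instance must be stored in the episode. We know of no earlier superlinear lower bound for $\mu$ or $\sigma^2$ of a serial episode.

The closest results in form are the SETH bounds for the longest common subsequence of $k$ strings (Abboud et al. 2015) and for intersections of automata (Wehar 2016). Those reductions choose several inputs separately and ask for an optimal or accepted word. Ours has a single path and must control an average over all words.

Several ingredients are borrowed. Lemma 2 is a variant of the split-and-list reduction of Williams (2005) and Pătraşcu and Williams (2010). Inclusion–exclusion over colours is standard in counting complexity. Lemma 4 rests on the familiar fact that a function determined by $g$ queries has degree at most $g$ (see Nisan and Szegedy 1994).

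## 7 Discussion and Conclusions

Under SETH, both squarings in Tatti's method are necessary already for serial episodes, and each further cumulant costs another factor of $N^2$. The bounds concern long episodes, so they are consistent with the short running times he reports for episodes with a few nodes.

Proposition 3 matches the number of arithmetic operations in his method, but it asks for $O(N\log N)$ bits of the answer and uses a growing alphabet. We have not determined the cost of obtaining only $O(\log N)$ significant bits of the variance when $\rho$ is fixed.

Proposition 1 shows that the quartic bound for additive error $N^{-C}$ requires $\lambda\ge N^{1/2-o(1)}$. This additive guarantee is informative when $\rho$ is close to $1$, as in (3). It remains open whether its exponent $3r/2$ is optimal for bounded $\lambda$.

## Appendix: Proofs

**Proof of Lemma 1.** By Markov's inequality, a stretch of $\lceil2T\rceil\le3T$ symbols covers $w$ with probability at least $1/2$. Hence $\Pr(\ell_i>h)\le2\cdot2^{-h/(3T)}$.

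Let $R>0$. In sorted order, two consecutive indices $k_i$ differ by some $h\ge R/r$. Multiply each variable to the left of this gap by $\mathbf 1[\ell_{k_i}\le h]$. The two groups now depend on disjoint parts of $s$, so their joint cumulant vanishes. All variables are bounded by $1$, so each moment in (1) has changed by at most $r\Pr(\ell_1>h)$. This proves the first claim.

The value of $X_1$ is known at time $e_1$, after which walker $2$ needs at most $T$ further steps in expectation. Thus $1=\mathrm E[e_2-e_1]\le pT$. ∎

**Proof of Proposition 1.** We have $T\le N^{C+1}$. Multiply each term of (2) by $\beta^{\max_i k_i-1}$, where $\beta=1-N^{-C'}$. By Lemma 1 this changes the sum by $O((1-\beta)T^r)$, which is negligible for large $C'$.

Expand by (1) and by $W=Z-\mu X$. This leaves a constant number of sums
$$\sum_{\min_i k_i=1}\beta^{\max_i k_i-1}\,\mathrm E\Big[\prod_{i=1}^rX_{k_i}\rho_i^{\ell_{k_i}}\Big],\qquad\rho_i\in\{1,\rho\},\tag{4}$$
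in which windows from different parts of the partition read independent copies of $s$. Their coefficients are constants times powers of $\mu$. The discount factors in (4) sum to $N^{O(1)}$. For $r=1$, (4) equals $p$ or $q$.

Each sum (4) is the total weight of the paths through a graph. For each window $i$, a vertex records "not started", "finished", or the states $x>x'$ of walkers $k_i$ and $k_i+1$. An edge starts some of the remaining windows, at least one in the first step, and reads one symbol from each copy of $s$. Its weight is the probability of these symbols, multiplied by $\rho_i$ for each running window, and by $\beta$ if some window is still not started. Edges that make the two walkers of a window meet are dropped. A path ends when all windows have finished.

Symbols that no walker awaits can be merged, so there are $O(N^{2r})$ vertices and edges. Each loop has rational weight below $1$ with $O(\log N)$ bits, and can be summed as a geometric series. The remaining graph is acyclic and has depth $O(N)$. Its evaluation only adds nonnegative numbers and multiplies them by edge weights. Floating-point numbers with $O(\log N)$ bits therefore achieve any prescribed inverse-polynomial relative error. This proves all the bounds with $N$ in place of $H$.

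For the refinement, let $h(x)=\sum_{j\le x}1/\pi(w_j)$. Observe the two walkers of a window at the times when at least one moves, until the first finishes. There are at most $2N$ such times. If the walkers await the same symbol, $h(x)-h(x')$ does not change. If they await $z\ne z'$, it changes by $1/\pi(z)$ or $-1/\pi(z')$, with odds $\pi(z):\pi(z')$.

Hence $h(x)-h(x')$ is a martingale whose initial value and increments are bounded by $1/\min_j\pi(w_j)$. It is also at least $(x-x')/\max_j\pi(w_j)$. By Azuma's inequality, for $H'\ge\lambda$,
$$\Pr(x-x'\text{ ever exceeds }H')\le\exp\big(-(H'/\lambda-1)^2/(4N)\big).$$
Take $H'$ to be a large constant times $\lambda\sqrt{N\log N}$, and omit all vertices with some $x-x'>H'$. This changes (4) by an arbitrarily small inverse polynomial and leaves $O((NH)^r)$ vertices. Division by $p\ge1/T$ amplifies the errors only polynomially. ∎

**Proof of Lemma 2.** We use the sparsification lemma (Impagliazzo et al. 2001). For all $k$ and $\eta'>0$, it gives a constant $c_1$ such that any $k$-CNF with $v$ variables can be written as a disjunction of at most $2^{\eta'v}$ $k$-CNFs on the same variables, each with at most $c_1v$ clauses. This takes $2^{\eta'v}v^{O(1)}$ time. Set $\eta'=\zeta/(4r)$.

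Given one of these formulas, split its variables evenly into $2r$ parts and its clauses evenly into $g$ groups. An element of colour $j$ is a map from the $j$th group to $[2r]$. For each assignment to part $h$, list $h$ contains one set: the maps for which the assignment satisfies every clause mapped to $h$. A choice of $2r$ assignments satisfies the formula exactly when the corresponding intersection is colourful.

After adding dummy variables, $n=2^{\lceil v/(2r)\rceil}$. Also $|U|\le g(2r)^{\lceil c_1v/g\rceil}\le n^\zeta$ for a large constant $g$ and large $v$. If an $O(n^{2r-\zeta})$ algorithm existed for every $g$, we could solve $k$-SAT for every $k$ in $2^{(1-\zeta/(4r))v}v^{O(1)}$ time. This contradicts SETH. ∎

**Proof of Lemma 3.** After erasing $a$, the symbols $b,c,d$ have probabilities $\delta\varepsilon$, $\delta(1-\varepsilon)$ and $1-\delta$. A segment thus has a specified pattern of $i$ non-holes and $h$ holes with probability
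$$\varepsilon(1-\varepsilon)^{i+h}(1-\delta)^i\delta^h.\tag{5}$$
For $i<D$ there are $\binom{i+h}{h}\le D^h$ such patterns. The probability of being short with at least $h_0$ holes is therefore at most
$$D\varepsilon\sum_{h\ge h_0}(D\delta)^h\le2D\varepsilon(D\delta)^{h_0}.$$
Take $h_0=0$ and $h_0=g+1$. ∎

**Proof of Lemma 4.** Match $B(A)$ greedily against $y$. Each piece completes one slot, except that a hole causes a *stall* if the current slot belongs to $A$. Trailing symbols $d$ cannot complete a slot.

Let the holes be the pieces numbered $l_1<l_2<\cdots$. Fewer than $g$ stalls precede any hole, so at hole $l_i$ the current slot lies in $(l_i-g,l_i]$. This interval contains at most one element of $U$. Let $R_y$ be the set of these elements. Then $|R_y|\le g$, and $\chi(y,A)=\chi(y,A\cap R_y)$ for every $A$.

If $A\cap R_y$ misses a colour, the terms of $\chi^*(y,A)$ cancel in pairs. Otherwise $R_y$ is a colourful subset of $A$, and $\chi^*(y,A)=\chi^*(y,R_y)$. Hence the product vanishes unless $R_y$ is a colourful subset of $\bigcap_hA_h$. In that case it equals $\chi^*(y,R_y)^{2r}\ge0$.

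Conversely, let $j_1<\dots<j_g$ be elements of the intersection with distinct colours. Consider the pattern with $D+g-1$ pieces and holes at $j_i+i-1$ for $i\in[g]$. It has $D-1$ non-holes, so it is short. It fails to cover $B(A)$ exactly when all $g$ holes cause stalls. After $i-1$ stalls, the $i$th hole is read at slot $j_i$, so failure occurs exactly when $\{j_1,\dots,j_g\}\subseteq A$. Thus $\chi^*(y,A_h)=(-1)^g$ for every $h$. By (5), the pattern has probability at least $\varepsilon\delta^g/2$ for large $n$. ∎

**Proof of Lemma 5.** The conditioning does not affect the distribution of the sequence obtained by erasing $a$. By Lemma 3 and independence, (R1) fails with probability $O^*(\varepsilon^2)$.

The three counts in (R2) have means asymptotic to $12n$, $n^2$ and $2n^2$. The counts in (R3) have means at most $m+2n/3$. By Chernoff's bound and a union bound, these conditions fail with probability $O(K)2^{-\Omega(n)}$.

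Now let $s$ be regular. By (R2), $t_i\le3n^2$, so $t_i+m+1\le4n^2$. Until a segment fails to cover its current block, walker $i$ reads block $j$ during segment $t_i+j$. Only the short segment can cause such a failure. If it does, the walker skips one $b$, completes the block during the next segment, and is not delayed again. It therefore matches the last $b$ of the episode to the $(t_i+m+1+\chi_i)$th $b$ of $s$, and finishes at the next $a$. For the skeleton there is no delay. ∎

**Proof of Lemma 6.** Irregular sequences contribute $O^*(\varepsilon^2)$. On a regular sequence with no short segment among $y_1,\dots,y_{4n^2}$, we have $f^\tau=f^0$.

On a regular sequence with short segment $y_t$, let $I(s)$ be the set of lists containing a block $B_{t-t_i}$, where $i$ ranges over the at most $2j$ walkers involved. This set does not depend on $\tau$. By Lemma 5, $f^\tau$ depends only on $(\tau_h)_{h\in I(s)}$. Let $F_I$ be the contribution of these sequences with $I(s)=I$. By Lemma 3, $F_I=O^*(\varepsilon)$. ∎

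**Proof of Proposition 4.** A product $V_{k_1}\cdots V_{k_r}$ vanishes unless $s_{k_j}=a$ for all $j$. By Lemma 5, irregular sequences contribute $(K\pi(a))^{r-1}O^*(\varepsilon^2)=O^*(\varepsilon^2)$ to $\Delta\Psi$. Regular sequences with no short segment among $y_1,\dots,y_{4n^2}$ contribute nothing.

Fix a regular sequence with short segment $y_t$, and indices $1=k_1<\dots<k_r\le K$ carrying the symbol $a$. Along the list of walkers
$$k_1,\ k_1+1,\ k_2,\ k_2+1,\ \dots,\ k_r,\ k_r+1,$$
the block numbers $t-t_i$ are nonincreasing. Unless these blocks belong to $2r$ different lists, the product does not depend on some $\tau_h$, and $\Delta$ cancels it. In the remaining case the $h$th walker reads a block of list $h$, which encodes some set $A_h$.

Consider $k=k_j$, and put $t'=t_k+m+1$ and $t''=t_{k+1}+m+1$. The spacing of the lists gives $t''>t'+n$. By Lemma 5, $V_k=F(\chi_k,\chi_{k+1})$, where
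$$F(x,x')=\mathbf 1[\operatorname{next}(t'+x)<\operatorname{next}(t''+x')]\;\phi(\operatorname{next}(t'+x)-k+1).$$
The difference $F(x,1)-F(x,0)$ equals $\phi(\operatorname{next}(t'')-k+1)$ if $\operatorname{next}(t'+x)$ lies in $y_{t''}$, and is zero otherwise. Therefore
$$F(1,1)-F(1,0)-F(0,1)+F(0,0)=\iota_j\phi_j,$$
where $\phi_j=\phi(\operatorname{next}(t'')-k+1)$, and $\iota_j$ is the indicator that $y_{t'}$ and $y_{t''}$ contain an $a$ while no segment between them does. The window $s[k,\operatorname{next}(t'')]$ contains more than $m+n$ symbols $b$, so (R3) gives $\phi_j\ge\gamma$.

Write $F$ as a multilinear polynomial in $x$ and $x'$. The alternating sum over $\tau_{2j-1}$ and $\tau_{2j}$ cancels all terms except $\iota_j\phi_j\,xx'$. Different $j$ involve different components of $\tau$, so
$$\Delta(V_{k_1}\cdots V_{k_r})=\prod_{j=1}^r\iota_j\phi_j\;\prod_{h=1}^{2r}\chi^*(y_t,A_h).\tag{6}$$
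By Lemma 4, (6) is nonnegative, and it vanishes if there is no solution. This proves the first claim.

Now suppose that a solution is stored in blocks $j_1>\dots>j_{2r}$, and put $t=j_1$. Let $\mathcal E$ be the event that

- $y_t$ is a witness for this solution;
- each of the segments numbered $t-j_h$ or $t-j_h+m+1$, for $h\in[2r]$, contains exactly one $a$;
- no other segment among $y_0,\dots,y_{2m}$, except possibly $y_t$, contains an $a$.

The $4r$ segments in the second condition are distinct and differ from $y_t$. A segment contains exactly $i$ symbols $a$ with probability $\omega^i(1-\omega)$, where $\omega=12/(n+12)$. By independence and Lemma 4,
$$\Pr(\mathcal E\mid s_1=a)\ge\omega^{4r}(1-\omega)^{2m+1}\varepsilon\delta^g/2=\Omega(n^{\alpha-4r}\varepsilon^2).$$

On a regular sequence in $\mathcal E$, let $k_i$ be the index of the $a$ in segment $t-j_{2i-1}$. Then $k_1=1$, and $k_r\le K$ by (R2). Walker $k_i+1$ finds its first $a$ in segment $t-j_{2i}$. Thus the walkers read the blocks of the solution during $y_t$, all indicators in (6) equal $1$, and (6) is at least $\gamma^r$.

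All other contributions from regular sequences are nonnegative. The irregular part of $\mathcal E$ has conditional probability $O^*(\varepsilon^2)$. The second claim follows. ∎

**Proof of Lemma 7.** Consider the skeleton, condition on $s_1=a$, and let $\omega=12/(n+12)$. The second $a$ lies in $y_j$ with probability $\omega(1-\omega)^j$. In that case $X_1=1$ exactly when one of $y_{m+1},\dots,y_{m+j}$ contains an $a$. This has probability $1-(1-\omega)^j$ if $j\le m$, and is certain if $j>m$. Summing over $j$ gives
$$p^0/\pi(a)\ge1-\frac1{2-\omega}\ge\frac13 .$$

Write $\ell_1=1+T_1+T_2$, where $T_1$ is the waiting time for $m+1$ symbols $b$ and $T_2$ is the subsequent waiting time for an $a$. The variable $T_1$ has mean $(m+1)u$ and variance at most $(m+1)u^2$, while $T_2$ has mean $nu/12$. Conditioning on $X_1=1$ at most triples the expectation of a nonnegative variable, so for large $n$,
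$$\mathrm E[\ell_1\mid X_1=1]\le1+(m+1)u+3u\sqrt{m+1}+nu/4\le(m+n/3)u .$$
Jensen's inequality gives $\mu^0\ge\rho^{(m+n/3)u}$. For $\ell\ge\ell^*$ it follows that
$$\phi(\ell)\ge\rho^{(m+n/3)u}-\rho^{(m+2n/3)u}\longrightarrow\exp(-4r-\tfrac13)-\exp(-4r-\tfrac23)>0 .$$
By Chebyshev's inequality, $\mu^0\le\rho^{nu}+3\Pr(T_1<nu)\le\exp(-1)+o(1)<2/5$.

Finally, Lemma 6 shows that $(p^\tau-p^0)/\pi(a)$ and $(q^\tau-q^0)/\pi(a)$ are $2$-local. Since $p^0/\pi(a)\ge1/3$,
$$\mu^\tau-\mu^0=\frac{(q^\tau-q^0)-\mu^0(p^\tau-p^0)}{p^0}+O^*(\varepsilon^2)$$
is $2$-local as well. ∎

**Proof of Proposition 5.** For every $w^\tau$,
$$T\le nu/6+(m+1)u+2mDu\varepsilon/(1-\varepsilon)=O(nu).$$
By Lemma 1, restricting (2) to indices in $[K]$ changes $\kappa_r/\pi(a)$ by $K^{O(1)}2^{-\Omega(n)}=O^*(\varepsilon^2)$.

We have $-W_k^\tau=V_k^\tau+(\mu^\tau-\mu^0)X_k^\tau$. Consider a moment of the variables $-W_k^\tau$ that involves $j$ distinct indices. Condition on these indices carrying $a$, and expand the product. By Lemmas 6 and 7 and the rules of Section 5.1, the moment equals $\pi(a)^j$ times the sum of a bounded constant and a $2j$-local function. Every term of the expansion containing $\mu^\tau-\mu^0$ is even $2$-local. For distinct indices this gives
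$$\mathrm E\Big[\prod_{i=1}^r(-W_{k_i}^\tau)\Big]=\mathrm E\Big[\prod_{i=1}^rV_{k_i}^\tau\Big]+\pi(a)^r\cdot(\text{a $2$-local function}).\tag{7}$$

Now expand the truncated sum $(-1)^r\kappa_r(W)/\pi(a)$ by (1). For tuples with distinct entries and the partition with one part, the first terms of (7) add up to $r!\,\Psi$.

In every other product of moments, each moment involves at most $r-1$ distinct indices. If the tuple has $j$ distinct entries, then after division by $\pi(a)$ the product is a coefficient of size $O(\pi(a)^{j-1})$ times the sum of a constant and a $(2r-2)$-local function. The second terms of (7) have this form too, since $r\ge2$.

There are $O(K^{j-1})$ such tuples with minimum $1$, and $K\pi(a)=O(n)$. All these terms therefore add up to a constant plus a $(2r-2)$-local function, which $\Delta$ reduces to $O^*(\varepsilon^2)$.

For $\kappa_r(X)$ the argument is the same, with $V=X$ and no correction term. ∎

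To handle a fixed $\rho$, we need the following change of measure.

**Lemma 8.** *Let*
$$\hat q=\rho\,\pi(w_1)\prod_{i=2}^N\frac{\rho\,\pi(w_i)}{1-\rho+\rho\,\pi(w_i)},\qquad \Lambda_k=\mathbf 1[s_k=w_1]\,\rho^{\ell_k}/\hat q .$$
*Then $\Lambda_1$ is the density of the following law $Q$. The first symbol is $w_1$. While walker $1$ awaits $x$, the next symbol is set to $x$ with probability $1-\rho$ and is otherwise drawn from $\pi$. After the walker finishes, symbols are drawn from $\pi$. In particular, $q=\hat q\,Q(X_1=1)$.*

*Under $Q$, the number of symbols from a set $S$ that walker $1$ skips has mean at most $M=N\pi(S)/(1-\rho)$. It is at least $2$ with probability at most $M^2$.*

**Proof.** When the walker awaits $x$, the likelihood ratio of reading $z$ is
$$\Gamma_x(z)=\rho+(1-\rho)\mathbf 1[z=x]/\pi(x).$$
The product of these ratios and $\mathbf 1[s_1=w_1]/\pi(w_1)$ is $\Lambda_1$.

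Under $Q$, the numbers of symbols from $S$ skipped in the different states are independent and geometric. Each has mean at most $M/N$, and is at least $j$ with probability at most $(M/N)^j$. Sum over the states, and over pairs of states. ∎

**Proof of Proposition 2.** We may assume $\eta<1$. Use $r=1$ for (a) and $r=2$ for (b). Put $\zeta=\eta/(2r+1)$ and take $g$ from Lemma 2. Running an $O(N^{2r-\eta})$ algorithm on all $2^{2rg}$ episodes $w^\tau$ takes time
$$O(n^{(1+\zeta)(2r-\eta)})=O(n^{2r-\zeta}).$$

It suffices to show that the answers determine $\Delta\Psi$ up to $O^*(\varepsilon^2)$. Indeed, the exponent hidden in $O^*$ does not depend on $\alpha$. For large $\alpha$, comparison with $n^{\alpha/2}\varepsilon^2$ then decides whether a solution exists, by Proposition 4. This contradicts Lemma 2. We choose $C$ after $\alpha$. Since $N\ge n$, the instances are then $C$-bounded, and $N^{-C}$ can be made smaller than any prescribed inverse polynomial in $n$.

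*(c)* Use $\rho$ from (3) and apply Proposition 5.

*(b)* We have $\kappa_2(W)=p^2\sigma^2$, and Proposition 1 gives $p$ in quadratic time. So $\sigma^2$ determines $\kappa_2(W)$ accurately enough for (c).

On the test sequence $w$, the score is $\sqrt N(\rho^N-\mu)/\sigma$. Here $\rho^N\to1$, and $\mu\le1/2$ by Lemma 7. As $\mu$ is available in quadratic time, a relative approximation of the score gives one of $\sigma^2$. This is also an additive approximation, since $\sigma^2=O(T^3)$ by Lemma 1.

*(a)* With $r=1$ and $\phi=1$, we have $\Psi=p/\pi(a)=q/(\mu\pi(a))\le1$. It therefore suffices to compute $q$ to relative error $O^*(\varepsilon^2)$ in linear time.

Apply Lemma 8. If walker $1$ skips an $a$ while awaiting its first $b$, then walker $2$ meets it and $X_1=0$. Under $Q$ this has probability
$$\theta_0=\frac{\rho\,\pi(a)}{1-\rho+\rho\,\pi(a)+\rho\,\pi(b)} .$$
Suppose that this does not happen and still $X_1=0$. Then $s[1,e_1]$ contains a copy of $w^\tau$ that starts after the first $b$. So walker $1$ skips both an $a$ and a $b$, which has probability $O((N\delta\varepsilon)^2)=O^*(\varepsilon^2)$. Hence $q=\hat q\,(1-\theta_0+O^*(\varepsilon^2))$, and $\hat q$ is an explicit product of $N$ factors. ∎

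**Proof of Proposition 3.** Assume $\eta<1$. For an episode $w$, let
$$\nu(w)=\mathrm E\Big[\sum_{k=2}^{e_1}X_k\;\Big|\;X_1=1\Big].$$

*Step 1: $\nu$ is hard to approximate.* By Tatti (2014, Section 5.3),
$$\kappa_2(X)=p-p^2+2p\,\nu(w)-2p\,(\mathrm E[X_1\ell_1]-p).$$
If $q$ is evaluated at a parameter $\rho'$, then $(p-q)/(1-\rho')$ is within $O((1-\rho')T^2)$ of $\mathrm E[X_1\ell_1]$. So every quantity on the right other than $\nu(w)$ can be approximated in quadratic time. By the proof of Proposition 2(c), there is a $C_1$ such that $\nu(w)$ cannot be computed to additive error $N^{-C_1}$ in $O(N^{4-\eta/2})$ time. This holds on $C_1$-bounded instances in which $a$ is the first and last label and occurs nowhere else.

*Step 2: padding.* Given such an instance, let
$$w'=w_1P_1w_2P_2\cdots P_{N-1}w_N,$$
where each $P_i$ has length $J$, and all symbols of the $P_i$ are new and distinct. Let $\xi=N^{-C_2}$ for a large integer $C_2$. Each new symbol gets probability $\pi'(x)=\xi$, each old symbol gets $\pi'(x)=\xi^2\pi(x)$, and one blank symbol gets the remaining probability.

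Put $\theta=1-(1-\rho)^2$, and let $J$ be least with $\theta^J\le(1-\rho^2)\min_x\pi'(x)$. The length of $w'$ is $N'=O(N\log N)$.

Let $s'$ be a random sequence for $w'$, conditioned to start with $a$, and let $s$ consist of its old symbols. The stretch between two consecutive old symbols fails to cover $P_1\cdots P_{N-1}$ with probability at most $N'\xi$, independently of $s$. This is because each awaited new symbol, of probability $\xi$, competes with old symbols of total probability $\xi^2$.

For $w$, the variables $X_1$ and $X_1\sum_{k=2}^{e_1}X_k$ are determined by walkers $1,\dots,e_1+1$. These all finish by index $e_{e_1+1}$, whose expectation is at most $2T$. If no stretch fails up to that point, the corresponding walkers for $w'$ finish at the same old symbols, and both variables are unchanged.

Both variables are at most $N'$, since the walkers of minimal windows through a common index occupy distinct states. Together with $\Pr(X_1=1\mid s_1=a)\ge1/T$, this gives
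$$\nu(w')=\nu(w)+O(T^2N'^2\xi),\tag{8}$$
where $T$ refers to $w$.

*Step 3: the variance of $w'$.* From now on, all quantities refer to $w'$. For $Y,Y'\in\{X,Z\}$, put $S_{YY'}=\mathrm E[Y_1\sum_{k=2}^{e_1}Y'_k]$. The variable $W_k$ has mean zero and is independent of $W_1\mathbf 1[e_1<k]$. Hence
$$\frac{p^2\sigma^2-\mathrm E[W_1^2]}{2\mu^2p}=\frac{p\,S_{ZZ}}{q^2}-\frac{S_{ZX}}q-\frac{S_{XZ}}q+\nu(w').\tag{9}$$
Two windows with $k=e_1$ share only one symbol $a$. This term therefore contributes $\mathrm E[Y_1]\mathrm E[Y'_1]/\pi'(a)$ to $S_{YY'}$, and so $p/\pi'(a)$ to each of the three fractions on the right of (9).

We now bound the terms with $k<e_1$. If $s_1=a$ and walker $1$ skips no $a$, then $X_1=1$. Lemma 8 thus gives $q\ge\hat q/2$.

Any other minimal window that shares more than one index with a given minimal window starts or ends at an interior $a$ of the given window. Each interior $a$ starts at most one minimal window and ends at most one. Apply this to the window carrying the weight $Z$, using stationarity in the case of $S_{XZ}$. By Lemma 8, the remaining terms of $S_{ZX}$ and $S_{XZ}$ total $O(\hat qN'\pi'(a))$.

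For $S_{ZZ}$ we claim that
$$\mathrm E\big[Z_1Z_k\mathbf 1[k<e_1]\big]\le\hat q^{\,2}\,Q(e_1\ge k).\tag{10}$$
The left side is at most $\hat q^{\,2}$ times the expectation of $\Lambda_1\Lambda_k$ on the event that $k<e_1$ and walkers $1$ and $k$ do not meet before $e_1$. Evaluate this expectation symbol by symbol, using the ratios $\Gamma_x$ of Lemma 8. The first $k-1$ symbols contribute at most $Q(e_1\ge k)$. Symbol $k$ is an $a$ skipped by walker $1$, and contributes the factor $\rho$. The later transitions are of three kinds.

1. The walkers await different symbols $x,x'$. The outgoing weights sum to $\sum_z\pi'(z)\Gamma_x(z)\Gamma_{x'}(z)=\theta$.
2. They await the same symbol $x$. It must be an old symbol, since they have not met. Merge all steps until $x$ arrives into one transition. Its weight is
$$\frac{\pi'(x)\Gamma_x(x)^2}{1-\rho^2(1-\pi'(x))}\le\frac1{(1-\rho^2)\pi'(x)}\le\theta^{-J}.$$
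3. Walker $1$ has finished. The outgoing weights sum to $1$.

Normalising the outgoing weights gives a Markov chain. The total weight of the later transitions is the expected product of the normalising factors, restricted to paths on which the walkers do not meet. Before each transition of the second kind, walker $k$ crosses a fresh word $P_i$, which takes at least $J$ transitions of the first kind. Every such product is therefore at most $1$, proving (10).

Since $\sum_kQ(e_1\ge k)\le N'/(1-\rho)$ and $p\le\pi'(a)\le\xi^2$, the right side of (9) equals
$$\nu(w')-p/\pi'(a)+O(N'\xi^2).\tag{11}$$

*Step 4: recovering $\nu(w)$.* Choose $C_2$ so that the errors in (8) and (11) are $o(N^{-C_1})$. Both $p$ and $\mu$ are at least
$$q\ge(\rho\min_x\pi'(x))^{N'}=(N')^{-O(N')}.$$
So, for large $C$, knowing $\sigma^2$ to additive error $(N')^{-CN'}$ suffices in (9).

We also need $p$, $q$ and $\mathrm E[W_1^2]=\mathrm E[Z_1^2]-q^2/p$ to $O(N'\log N')$ bits. Since $\mathrm E[Z_1^2]$ is $q$ evaluated at $\rho^2$, the recursion of Proposition 1 supplies them with $O(N'^2)$ operations on numbers of this length. This takes $N^{3+o(1)}$ time.

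An $O(N'^{4-\eta})$ algorithm for $\sigma^2$ would thus give $\nu(w)$ to additive error $N^{-C_1}$ in $O(N^{4-\eta/2})$ time, contradicting Step 1. ∎
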